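\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathsf{D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{Operator concavity of spectra, self-concordance,\\ and trace functions with negative powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Saunderson and Fawzi showed that operator concavity along lines makes the logarithmic barrier of a constraint self-concordant. We extend their criterion to matrix functions $R$ that need not be concave in the Loewner order, by imposing it only on the scalar function $\log\det(R(x)+uI)$. This gives barriers for monotone spectral constraints on $R$. It also gives an explicit barrier for the epigraph of $\tr R^{-\sigma}$ whose parameter does not depend on $\sigma>0$. As an application, we obtain barriers with the optimal parameter $1+2n$ for $\tr(Y^{q/2}X^pY^{q/2})^s$ on $n\times n$ matrices, for all $p,q\in[-1,0]$ and all $s>0$. For exponents of opposite signs we give barriers with parameter at most $2+4n$ throughout the convexity range, and we prove that $1+2n$ is not always attainable. In particular, it is unattainable for the $\alpha$-$z$ R\'enyi cones with $z<1<\alpha$.
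\end{abstract}

\section{Introduction}

Let $\Omega$ be an open convex set with a $\nu$-self-concordant barrier $G$, or \emph{$\nu$-barrier} for short. To add a nonlinear constraint to an interior-point method over $\Omega$, one needs a barrier for the new feasible set, and the iteration bound grows with the square root of its parameter~\cite{NN}. He, Saunderson and Fawzi~\cite[Theorems 1.1 and 3.1]{HSF} proved that if $f:\Omega\to\RR$ is operator concave on every line segment in $\Omega$, then
\begin{equation}\label{eq:natural}
 (t,x)\mapsto-\log(f(x)-t)+G(x)
\end{equation}
is a $(1+\nu)$-barrier. They also proved a version for matrix-valued $f$.

Their hypothesis is restrictive in two ways. A matrix-valued $f$ has to be concave in the Loewner order, even when the constraint involves only its eigenvalues. Also, an operator convex function grows at most like the inverse distance to the end of its interval, which excludes $x^{-\sigma}$ for $\sigma>1$. We relax both restrictions.

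Write $\HH^m$, $\HH^m_+$ and $\HH^m_{++}$ for the Hermitian, positive semidefinite and positive definite $m\times m$ matrices. Call $R:\Omega\to\HH^m$ \emph{spectrally operator concave} if
\[
 \tau\mapsto\log\det\bigl(R(x+\tau h)+\ell(\tau)I\bigr)
\]
is operator concave on $(-1,1)$ whenever $x\pm h\in\Omega$ and $\ell$ is an affine function making the matrix positive definite on $(-1,1)$. For $\sigma>0$, for $Z\in\HH^m_{++}$ with eigenvalues $z_i$, and for $t>\tr Z$, put
\begin{equation}\label{eq:Phi}
 \Phi_\sigma(t,Z)=\min_{\rho\in(0,1)^m}\Bigl\{-\log\Bigl(t-\sum_{i=1}^m z_i\rho_i^{-\sigma}\Bigr)-\sum_{i=1}^m\log(1-\rho_i)\Bigr\}.
\end{equation}
Here and below, $-\log$ and $-\log\det$ equal $+\infty$ off the positive numbers and the positive definite matrices. The minimization reduces to one monotone scalar equation (Section~\ref{sec:eval}).

\begin{thm}\label{thm:main}
Let $G$ be a $\nu$-barrier on $\Omega$, and let $R:\Omega\to\HH^m$ be $C^3$ and spectrally operator concave.
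\begin{enumerate}[label=(\roman*)]
\item Let $H(w,S)$ be an $\eta$-barrier on $Q\subset\RR^l\times\HH^m$. Suppose that $Q$ and $H$ are invariant under unitary conjugation of $S$, and that $Q+(\{0\}\times\HH^m_+)\subset Q$. Then $H(w,R(x))+G(x)$ is an $(\eta+\nu)$-barrier on $\{(w,x):x\in\Omega,\ (w,R(x))\in Q\}$, if this set is nonempty.
\item Suppose that $R\succ0$ on $\Omega$. For every $\sigma>0$, the function
\[
 (t,x)\mapsto\Phi_\sigma\bigl(t,R(x)^{-\sigma}\bigr)+G(x)
\]
is a $(1+m+\nu)$-barrier on $\{(t,x):x\in\Omega,\ t>\tr R(x)^{-\sigma}\}$. It is a $(1+\nu)$-barrier if, in addition, $\nu\ge m$ and $G_0=G+\log\det R$ is convex with $(\D G_0[h])^2\le(\nu-m)\D^2G_0[h,h]$ for all $h$.
\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

For $m=1$, the hypothesis says exactly that $R$ is operator concave along lines (Proposition~\ref{prop:equiv}). So part~(i) with $H(t,S)=-\log(S-t)$ is the theorem of~\cite{HSF} about~\eqref{eq:natural}. For $m\ge2$, the hypothesis does not imply Loewner concavity (Remark~\ref{rem:needed}).

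\subsection{Trace functions with negative powers}

Our main example is the family
\[
 \Psi_{p,q,s}(X,Y)=\tr\bigl(Y^{q/2}X^pY^{q/2}\bigr)^s,\qquad X,Y\in\HH^n_{++}.
\]
The choice $(p,q,s)=(\alpha/z,(1-\alpha)/z,z)$ defines the $\alpha$-$z$ R\'enyi divergences~\cite{AD}.

\paragraph{Convexity properties}
Work of Lieb~\cite{Lieb}, Epstein~\cite{Epstein}, Hiai~\cite{Hiai} and others, completed by Zhang~\cite{Zhang}, gives three ranges for $p\ge q$:
\begin{enumerate}[label=(\Alph*)]
\item $\Psi_{p,q,s}$ is concave for $0\le q\le p\le1$ and $0<s\le1/(p+q)$;
\item it is convex for $-1\le q\le p\le0$ and $s>0$;
\item it is convex for $-1\le q\le0$, $1\le p\le2$, $p+q>0$ and $s\ge1/(p+q)$.
\end{enumerate}

\paragraph{Known barriers}
Fawzi and Saunderson~\cite{FS} found optimal barriers for $s=p+q=1$. He, Saunderson and Fawzi~\cite{HSF} treated the sandwiched case $z=\alpha\in[\frac12,2]$, and their argument was adapted to cones from quantum key distribution in~\cite{QKD}. In~\cite[Section 6]{HSF} they explain how the method covers (A) and the part of (B) with $s\le-1/(p+q)$. They pose the construction of barriers for the rest of (B), and for (C), as an open problem. General constructions such as the entropic barrier~\cite{BE} only guarantee a parameter of order $n^2$ here.

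\paragraph{Main results}
Theorem~\ref{thm:main} settles the whole of range (B) with the best possible parameter; we omit the constant case $p=q=0$. It does the same for Lieb's trace exponential~\cite{Lieb} with arbitrary negative weights.

\begin{thm}\label{thm:negative}
Let $n$ be a positive integer.
\begin{enumerate}[label=(\roman*)]
\item Let $p,q\in[-1,0]$ with $p+q<0$, let $s>0$, and put $\sigma=-(p+q)s$. Then
\[
 \Phi_\sigma\bigl(t,(Y^{q/2}X^pY^{q/2})^s\bigr)-\log\det X-\log\det Y
\]
is a $(1+2n)$-barrier on $\{(t,X,Y):t>\Psi_{p,q,s}(X,Y)\}$.
\item Let $L\in\HH^n$, let $\sigma_1,\dots,\sigma_d>0$ have sum $\sigma$, and put $Z=\exp(L-\sum_j\sigma_j\log X_j)$ for $X_j\in\HH^n_{++}$. Then $\Phi_\sigma(t,Z)-\sum_j\log\det X_j$ is a $(1+dn)$-barrier on $\{(t,X_1,\dots,X_d):t>\tr Z\}$.
\end{enumerate}
Neither set has a barrier with a smaller parameter.
\end{thm}
\begin{proof}See Sections~\ref{sec:negative} and~\ref{sec:lower}.\end{proof}

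One might now expect the value $1+2n$ wherever $\Psi_{p,q,s}$ is convex. This is false.

\begin{thm}\label{thm:mixed}
Let $(p,q,s)$ lie in range (C). The set $\{(t,X,Y):t>\Psi_{p,q,s}(X,Y)\}$ has an explicit barrier with parameter at most $2+4n$, and every $\nu$-barrier on it has $\nu\ge1+2n$. If $n\ge2$ and $q<0$, the following stronger bounds hold.
\begin{enumerate}[label=(\roman*)]
\item If $s<1$, then $\displaystyle \nu\ge2n+\frac1{s\sqrt{3-2s}}>1+2n$.
\item If $\beta:=2-p-q+1/s<1$, then $\displaystyle\nu\ge1+2n+\max_{0<\delta<1}\bigl(\tfrac14\delta^\beta-3\delta\bigr)>1+2n$.
\end{enumerate}
\end{thm}
\begin{proof}See Sections~\ref{sec:upper} and~\ref{sec:lower}.\end{proof}

Part (i) applies to the $\alpha$-$z$ cones with $1<\alpha<2$ and $\alpha/2\le z<1$. The obstruction is a power constraint carried by an off-diagonal entry of $X$. Related lower bounds for logarithmically homogeneous barriers on power cones are due to Hildebrand~\cite{Hildebrand} and, in sharp form in dimension three, to Zhang, Fu and Dai~\cite{ZFD}. Our argument does not assume homogeneity.

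\section{Preliminaries}

Let $\CC^+$ be the open upper half-plane, and let $\im A=(A-A^*)/2i$. The standard matrix inequalities that we use can be found in~\cite{Bhatia}.

\subsection{Operator concavity}

Let $S$ map an open interval to $\HH^m$. For a Hermitian matrix $T=\sum_j\tau_jP_j$ with spectrum in that interval, set $S(T)=\sum_jP_j\otimes S(\tau_j)$. We call $S$ \emph{operator concave} if $T\mapsto S(T)$ is Loewner concave for matrices $T$ of every size. For $m=1$ this is the usual notion. Affine functions have this property, and sums, direct sums, compressions and traces preserve it.

A scalar function is operator concave on $(-1/c,1/c)$ exactly when
\begin{equation}\label{eq:kraus}
 g(\tau)=g(0)+g'(0)\tau-\int_{[-c,c]}\frac{\tau^2}{1-\lambda\tau}\,d\mu(\lambda)
\end{equation}
for a finite positive measure $\mu$~\cite[Chapter V]{Bhatia}. Such a function extends holomorphically to the union of the interval and $\CC\setminus\RR$. The next lemma uses the ideas of~\cite[Theorems 3.1 and 4.5]{HSF}.

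\begin{lem}\label{lem:oc}
Let $S$ be operator concave on $(-1/c,1/c)$. Then $S$ is analytic, $S''(0)\preceq0$, and $\pm S'''(0)\preceq-3cS''(0)$. If $S\succ0$, then $\log\det S$, $S^\gamma$ for $0\le\gamma\le1$, and $-C^*S^{-1}C$ for affine matrix functions $C$ are operator concave.
\end{lem}
\begin{proof}
For the first statement, apply~\eqref{eq:kraus} to $v^*Sv$ for each vector $v$. For the second, compose $T\mapsto S(T)$ with the logarithm, the power $\gamma$, or $(C,S)\mapsto-C^*S^{-1}C$. These maps are Loewner concave and nondecreasing in $S$, and $C(T)=I\otimes C(0)+T\otimes C'(0)$ is affine in $T$.
\end{proof}

\subsection{Self-concordant barriers}

A \emph{$\nu$-barrier} on an open convex set $\Omega$ is a convex $C^3$ function $F$ that tends to $+\infty$ at each boundary point, and whose restrictions $g$ to lines satisfy
\begin{equation}\label{eq:sc}
 |g'''|\le2(g'')^{3/2},\qquad(g')^2\le\nu g''.
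\end{equation}
Both inequalities survive affine substitutions. Each also survives sums of convex functions, with the parameters adding. Put $\|h\|_x=(\D^2F(x)[h,h])^{1/2}$. This is a norm if $\Omega$ contains no line. We use four standard facts~\cite[Sections 5.1 and 5.3]{Nesterov}:
\begin{enumerate}[label=(F\arabic*)]
\item if $\|h\|_x<1$, then $x\pm h\in\Omega$;
\item if $x+h\in\Omega$, then $\D F(x)[h]\le\nu$;
\item if $x+h\in\Omega$, then $\D F(x+h)[h]-\D F(x)[h]\ge\|h\|_x^2/(1+\|h\|_x)\ge\|h\|_x-1$;
\item if $h$ is a recession direction of $\Omega$, then $\|h\|_x\le-\D F(x)[h]$.
\end{enumerate}
The following lemma is the compatibility argument of Nesterov and Nemirovskii~\cite[Section 5.1]{NN}. We need it on one line at a time.

\begin{lem}\label{lem:line}
Let $G$ be a $\nu$-barrier on $\Omega$, fix $x\in\Omega$ and $h$, and put $c=\|h\|_x$. Let $H$ be an $\eta$-barrier on $Q\subset\RR^l\times\HH^m$, where $Q+(\{0\}\times\HH^m_+)\subset Q$. Let $g$ be $C^3$ near $0$. Suppose that for every $c_1>c$,
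\[
 g(\tau)=H(w(\tau),S(\tau))+G(x+\tau h)+O(\tau^4)
\]
for some affine $w$ and some $S$ that is operator concave on $(-1/c_1,1/c_1)$. Then $g''(0)\ge c^2$, and $g$ satisfies~\eqref{eq:sc} at $0$ with parameter $\eta+\nu$.
\end{lem}
\begin{proof}
Let $a$ be the local norm of $(w',S')$ for $H$ at $\tau=0$. The vector $v=(0,-S''(0))$ is a recession direction, so its local norm is at most $b^2:=-\D H[v]$ by (F4). Lemma~\ref{lem:oc} and (F4) give $|\D H[(0,S'''(0))]|\le3c_1b^2$. By the chain rule,
\[
 |g'(0)|\le\sqrt\eta\,a+\sqrt\nu\,c,\quad g''(0)=a^2+b^2+c^2,\quad|g'''(0)|\le2a^3+3(a+c_1)b^2+2c_1^3 .
\]
The first two relations give the parameter. With $u=a+c_1$ and $r^2=a^2+b^2+c_1^2$, the last bound equals $u(3r^2-u^2)\le2r^3$. Since $r^2=g''(0)+c_1^2-c^2$, we may let $c_1\downarrow c$.
\end{proof}

We also use partial minimization (compare~\cite{Chares}) and pointwise limits.

\begin{lem}\label{lem:min}
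Let $\Lambda(x,y)$ be smooth, and convex in $y$. For $x$ in an open set, suppose that $\Lambda(x,\cdot)$ has a minimizer $y(x)$ with positive definite Hessian. Then $y$ and $F(x)=\Lambda(x,y(x))$ are smooth, and
\[
 F(x+\tau h)=\Lambda\bigl(x+\tau h,\,y(x)+\tau\D y(x)[h]\bigr)+O(\tau^4).
\]
In particular, $F$ inherits~\eqref{eq:sc} from $\Lambda$.
\end{lem}
\begin{proof}
Smoothness follows from the implicit function theorem. The second argument on the right is within $O(\tau^2)$ of the stationary point $y(x+\tau h)$.
\end{proof}

\begin{lem}\label{lem:limit}
If convex $C^3$ functions on an open interval satisfy~\eqref{eq:sc} and converge pointwise to a $C^3$ function, then the limit satisfies~\eqref{eq:sc}.
\end{lem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

\section{Spectral operator concavity and self-concordance}\label{sec:main}

The proof of Theorem~\ref{thm:main} has two steps. First, on each line we replace $R$ by an operator concave function with the same eigenvalues. Second, we approximate $\Phi_\sigma$ by partial minima of functions in which $R$ appears only through $R^{-1}$.

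\subsection{Replacing $R$ along a line}

We need an analytic version of the determinantal representations of Helton and Vinnikov~\cite{HV} and of Agler and McCarthy~\cite{AM}. The proof conjugates a companion matrix by a spectral factor, in the manner of~\cite{GKVW}. We claim no novelty for this technique.

\begin{lem}\label{lem:real}
Let $P(w,\cdot)$ be a monic polynomial of degree $m$ whose coefficients are holomorphic in $w\in\CC^+$ and whose roots lie in $\CC^+$. Then $P(w,\zeta)=\det(\zeta I-A(w))$ for a holomorphic $A:\CC^+\to\CC^{m\times m}$ with $\im A\succeq0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:real}.\end{proof}

\begin{prop}\label{prop:equiv}
For a continuous $R:(-1,1)\to\HH^m_{++}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\log\det(R+\ell I)$ is operator concave for every affine $\ell$ with $R+\ell I\succ0$ on $(-1,1)$.
\item There is a polynomial $P$ as in Lemma~\ref{lem:real} whose roots converge to the eigenvalues of $w_0R(1/w_0)$ as $w\to w_0$, for every real $w_0$ with $|w_0|>1$.
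\item There is an operator concave $\tilde R:(-1,1)\to\HH^m_{++}$ such that $\tilde R(\tau)$ and $R(\tau)$ have the same eigenvalues for all $\tau$.
\end{enumerate}
\end{prop}
\begin{proof}
Lemma~\ref{lem:oc} gives (c)$\Rightarrow$(a).

(a)$\Rightarrow$(b). Let $U=(-1,1)\cup(\CC\setminus\RR)$. For $u\ge0$, the functions $\det(R(\tau)+u(1\pm\tau)I)$ are exponentials of operator concave functions, so they have zero-free holomorphic extensions to $U$. Interpolation at $m+1$ values of $u$ shows that the coefficients of $\zeta\mapsto\det(R(\tau)+\zeta I)$ extend holomorphically to $U$. Write the extended polynomial as $\prod_i(\zeta+r_i(\tau))$. By the identity theorem,
\[
 r_i(\tau)/(1\pm\tau)\notin(-\infty,0]\qquad(\tau\in U).
\]
For $\tau\in\CC^+$, put
\[
 \vartheta_i^\pm=\Arg\frac{r_i(\tau)}{1\pm\tau}\in(-\pi,\pi),\qquad\varphi=\Arg\frac{1+\tau}{1-\tau}\in(0,\pi).
\]
For each sign, $\max_i|\vartheta_i^\pm|$ is subharmonic. Indeed, let $C$ be the companion matrix with eigenvalues $r_i$, and let $E=\exp(\mathrm i\Log(C/(1\pm\tau)))$. Then $\max_i|\vartheta_i^\pm|$ is the logarithm of the spectral radius of the holomorphic function $E\oplus E^{-1}$, which is subharmonic by Vesentini's theorem~\cite[Section 6.4]{Ransford}.

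This function is at most $\pi$ and tends to $0$ on $(-1,1)$. The bounded harmonic function $\varphi$ tends to $0$ on $(-1,1)$ and to $\pi$ on $\RR\setminus[-1,1]$. The maximum principle for bounded subharmonic functions allows finitely many exceptional boundary points, so $|\vartheta_i^\pm|\le\varphi$.

Following a root continuously along a path from $0$ shows that $\vartheta_i^-=\vartheta_i^++\varphi$. Hence $0\le\vartheta_i^-\le\varphi$. This says that $r_i(\tau)$ is a nonzero nonnegative combination of $1-\tau$ and $1+\tau$. By conjugation, the same holds in the lower half-plane. For $w\in\CC^+$, the numbers $wr_i(1/w)$ are therefore nonzero nonnegative combinations of $w-1$ and $w+1$, so they lie in $\CC^+$. Take $P(w,\zeta)=\prod_i(\zeta-wr_i(1/w))$.

(b)$\Rightarrow$(c). Take $A$ from Lemma~\ref{lem:real}. It has a Nevanlinna representation with an $\HH^m_+$-valued measure $M$ on $\RR$~\cite{GT}. The function $\tr A$ extends continuously to $\RR\setminus[-1,1]$ with real values. By Stieltjes inversion, $\tr M$ vanishes there, and hence so does $M$. Thus
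\[
 A(w)=wA_0+A_1+\int_{[-1,1]}\frac{dM(\lambda)}{\lambda-w}
\]
with $A_0,A_1$ Hermitian. The function
\[
 \tilde R(\tau)=A_0+\tau A_1-\int_{[-1,1]}\frac{\tau^2}{1-\lambda\tau}\,dM(\lambda)
\]
is operator concave, since each $\tau^2/(1-\lambda\tau)$ is operator convex. For $\tau\ne0$ it equals $\tau A(1/\tau)$, so it has the eigenvalues of $R(\tau)$. The case $\tau=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
On a compact segment in $\Omega$, add a multiple of $I$ to make $R$ positive definite, apply Proposition~\ref{prop:equiv}, and subtract the multiple again. This gives an operator concave $\tilde R$ on the interior of the segment with the same eigenvalues as $R$. Replacing $R$ by $\tilde R$ changes neither membership in $Q$ nor the value of $H$. Since $Q$ is convex and closed under increasing $S$, the domain is convex.

By (F1), we can make this replacement on the segment with endpoints $x\pm h/c_1$ for every $c_1>\|h\|_x$. Lemma~\ref{lem:line} gives~\eqref{eq:sc} and shows that $H(w,R(x))$ is convex. Both summands are thus bounded below on bounded sets. At any boundary point, one of them tends to $+\infty$.
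\end{proof}

\subsection{A quadratic approximation of $\Phi_\sigma$}

Put $\theta=\sigma/(1+\sigma)$ and $c_\theta=\theta^{-\theta}(1-\theta)^{\theta-1}$. For $M\in\HH^m_{++}$ and $\lambda>0$, put
\[
 J(M,\lambda)=1+m+\log\det M-\tr M+\log\lambda-\lambda t .
\]

\begin{lem}\label{lem:Phi}
On $\{Z\succ0,\ t>\tr Z\}$, the function $\Phi_\sigma$ is smooth, is at least $-\log(t-\tr Z)$, and satisfies
\begin{equation}\label{eq:dual}
 \Phi_\sigma(t,Z)=\max_{M\succ0,\ \lambda>0}\bigl\{J(M,\lambda)+c_\theta\lambda^{1-\theta}\tr[M^\theta Z^{1-\theta}]\bigr\}.
\end{equation}
\end{lem}
\begin{proof}
The lower bound follows from $0<\rho_i<1$. Let $\psi:(0,\infty)\to(0,1)$ be the inverse of the decreasing diffeomorphism $\rho\mapsto(1-\rho)\rho^{-1-\sigma}$. The objective in~\eqref{eq:Phi} is convex in $\rho$. Its stationarity conditions are $\rho_i=\psi(\delta/z_i)$, where
\begin{equation}\label{eq:delta}
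 \sigma\delta+\tr\bigl[Z\,\psi(\delta Z^{-1})^{-\sigma}\bigr]=t .
\end{equation}
For $\delta\in(0,\infty)$, the left side increases from $\tr Z$ to $\infty$ with derivative at least $\sigma$. So there is a unique solution $\delta$, which is smooth in $(t,Z)$, and
\begin{equation}\label{eq:value}
 \Phi_\sigma(t,Z)=-\log(\sigma\delta)-\log\det\bigl(I-\psi(\delta Z^{-1})\bigr).
\end{equation}

By von Neumann's trace inequality, in~\eqref{eq:dual} we may take $M=\diag(\xi)$ in an eigenbasis of $Z$. Apply $-\log u\ge1+\log v-uv$ to the terms of~\eqref{eq:Phi}, with $v=\lambda$ and $v=\xi_i$. Then apply the weighted arithmetic--geometric mean inequality
\begin{equation}\label{eq:amgm}
 \xi\rho+\lambda z\rho^{-\sigma}\ge c_\theta\,\xi^\theta(\lambda z)^{1-\theta}.
\end{equation}
This proves ``$\ge$'' in~\eqref{eq:dual}. All these inequalities are equalities at the stationary $\rho$ when $\lambda=1/(\sigma\delta)$ and $\xi_i=1/(1-\rho_i)$.
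\end{proof}

Next we write a geometric mean as an integral of minima of quadratic forms. This device goes back to Pusz and Woronowicz~\cite{PW} and Kosaki~\cite{Kosaki}. For $\xi,\lambda\ge0$, with $0/0=0$,
\[
 c_\theta\,\xi^\theta\lambda^{1-\theta}=\int_0^\infty\frac{\xi\,\omega\lambda}{\xi+\omega\lambda}\,d\mu(\omega),\qquad d\mu=c_\theta\frac{\sin\pi\theta}{\pi}\,\omega^{\theta-2}\,d\omega .
\]
For $k\ge1$ and $1\le j\le k^2$, let $\omega_j=j/k$ and $\mu_j=\mu([\omega_j,\omega_j+1/k))$. The integrand is nondecreasing in $\omega$. Hence
\[
 f_k(\xi,\lambda)=\sum_j\mu_j\frac{\xi\,\omega_j\lambda}{\xi+\omega_j\lambda}
\]
is at most $c_\theta\xi^\theta\lambda^{1-\theta}$, and converges to it by dominated convergence. For a tuple $C=(C_j)$ of complex $m\times m$ matrices, define
\[
 \Lambda_k(t,K,B;C)=-\log\Bigl(t-\sum_j\mu_j\omega_j\|K-C_j\|_F^2\Bigr)-\log\det\Bigl(I-\sum_j\mu_jC_j^*BC_j\Bigr).
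\]

\begin{lem}\label{lem:lift}
Let $K$ be invertible, $B\succ0$, $Z=(K^*B^\theta K)^{1+\sigma}$ and $t>\tr Z$. Then $\Lambda_k(t,K,B;\cdot)$ has a minimizer with positive definite Hessian, and $\min_C\Lambda_k\to\Phi_\sigma(t,Z)$ as $k\to\infty$.
\end{lem}
\begin{proof}
Denote the two sums in $\Lambda_k$ by $e(C)$ and $S(C)$. For $M\succeq0$ and $\lambda\ge0$, put
\[
 E_k(M,\lambda)=\min_C\{\lambda e(C)+\tr[MS(C)]\}.
\]
Use an eigenbasis of $B$ for the rows and one of $M$ for the columns, with eigenvalues $b_i$ and $\xi_l$. The minimization then separates entry by entry, and gives $E_k=\sum_{i,l}|K_{il}|^2f_k(b_i\xi_l,\lambda)$. Therefore $E_k\le E$ and $E_k\to E$, where
\[
 E(M,\lambda)=c_\theta\lambda^{1-\theta}\tr[M^\theta K^*B^\theta K]=c_\theta\lambda^{1-\theta}\tr[M^\theta Z^{1-\theta}]\le\tr M+\lambda\tr Z .
\]
The last step uses von Neumann's inequality and~\eqref{eq:amgm} with $\rho=1$.

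Suppose that no $C$ has both $e(C)<t$ and $S(C)\prec I$. Since $e$ and $S$ are convex, separation gives a nonzero pair $M\succeq0$, $\lambda\ge0$ with $E_k(M,\lambda)\ge\tr M+\lambda t$. As $t>\tr Z$, this forces $\lambda=0$. But then $E_k=0$ and $M=0$, a contradiction.

The domain of $\Lambda_k$ in $C$ is thus nonempty. It is bounded, and $\Lambda_k$ tends to $+\infty$ at its boundary. The Hessian is positive definite because $e$ is a strictly convex quadratic. So there is a unique minimizer $\bar C$.

The inequality $-\log\det V\ge m+\log\det M-\tr[MV]$ and its scalar case give $\min\Lambda_k\ge J+E_k$ for all $M\succ0$, $\lambda>0$. Equality holds at $M=(I-S(\bar C))^{-1}$ and $\lambda=(t-e(\bar C))^{-1}$, since $\bar C$ is then stationary for $\lambda e+\tr[MS]$. Hence $\min\Lambda_k=\max(J+E_k)$. Because $E_k\le E$ and $E_k\to E$ pointwise, this converges to $\max(J+E)$, which is~\eqref{eq:dual}.
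\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The function $\tr S^{-\sigma}$ is convex and nonincreasing on $\HH^m_{++}$. Replacing $R$ by $\tilde R$ on segments shows that $\tr R^{-\sigma}$ is convex, so the domain is convex. By Lemma~\ref{lem:Phi}, the proposed barrier $F$ is $C^3$ and tends to $+\infty$ at the boundary. By Lemma~\ref{lem:lift} and the identity $\theta(1+\sigma)=\sigma$, it is the pointwise limit of the $C^3$ functions
\[
 F_k(t,x)=\min_C\Lambda_k(t,I,R(x)^{-1};C)+G(x).
\]

Fix a point $(t,x)$, a direction $(\dot t,h)$, and $c_1>\|h\|_x$. The minimum depends only on the eigenvalues of $R(x)$, because all the $C_j$ can be conjugated by one unitary. So we may replace $R(x+\tau h)$ by a function $\tilde R(\tau)\succ0$ that is operator concave on $(-1/c_1,1/c_1)$. Lemma~\ref{lem:min} then provides affine functions $C_j(\tau)$ such that
\[
 F_k(t+\tau\dot t,x+\tau h)=-\log\det S(\tau)+G(x+\tau h)+O(\tau^4),
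\]
where
\[
 S(\tau)=\Bigl(t+\tau\dot t-\sum_j\mu_j\omega_j\|I-C_j(\tau)\|_F^2\Bigr)\oplus\Bigl(I-\sum_j\mu_jC_j(\tau)^*\tilde R(\tau)^{-1}C_j(\tau)\Bigr).
\]
By Lemma~\ref{lem:oc}, $S$ is operator concave on $(-1/c_1,1/c_1)$. Lemma~\ref{lem:line} gives~\eqref{eq:sc} for $F_k$ with parameter $1+m+\nu$. Lemma~\ref{lem:limit} gives the same for $F$.

It remains to lower the parameter. Write $F=F_0+G_0$, where $F_0=\Phi_\sigma(t,R^{-\sigma})-\log\det R$. Let $r_i$ be the eigenvalues of $R$. Substituting $u_i=\rho_ir_i$ in~\eqref{eq:Phi} gives
\[
 e^{-F_0/(1+m)}=\max_{u}\Bigl[\Bigl(t-\sum_iu_i^{-\sigma}\Bigr)\prod_i(r_i-u_i)\Bigr]^{1/(1+m)},
\]
where $u>0$ ranges over the points at which all factors are positive. This is a partial maximum of a geometric mean of concave functions. It is therefore concave in $(t,r)$, and it is symmetric and nondecreasing in $r$. By the eigenvalue inequalities of Ky Fan and Weyl, it is concave in $(t,R)$ and Loewner nondecreasing in $R$.

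Replacing $R$ by $\tilde R$ shows that $e^{-F_0/(1+m)}$ is concave in $(t,x)$. Equivalently, $(\D F_0[h])^2\le(1+m)\D^2F_0[h,h]$. Adding $G_0$ gives the parameter $(1+m)+(\nu-m)=1+\nu$.
\end{proof}

\section{Proof of Theorems~\ref{thm:negative} and~\ref{thm:mixed}}

\subsection{The barriers in Theorem~\ref{thm:negative}}\label{sec:negative}

We check condition (b) of Proposition~\ref{prop:equiv} by the sector argument of Epstein~\cite{Epstein} and Hiai~\cite{Hiai}. If $\im A\succ0$ and $0<a\le1$, then for the principal branches
\begin{equation}\label{eq:sector}
 0<\Arg(v^*A^av)<a\pi\quad(v\ne0),\qquad0\prec\im\log A\prec\pi I .
\end{equation}
The lower bounds follow from the resolvent integrals for $A^a$ and $\log A$. The upper bounds follow by applying the lower bounds to $-A^{-1}$.

For part (i), put $a=-p$, $b=-q$ and
\begin{equation}\label{eq:R}
 R(X,Y)=(Y^{b/2}X^aY^{b/2})^{1/(a+b)}.
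\end{equation}
Then $R^{-\sigma}=(Y^{q/2}X^pY^{q/2})^s$. Suppose that $X\pm\dot X\succ0$ and $Y\pm\dot Y\succ0$. For $w\in\CC^+$, the matrices $A=wX+\dot X$ and $B=wY+\dot Y$ have positive definite imaginary part. If $A^aB^bu=\zeta u$ with $u\ne0$, and $v=B^bu$, then
\[
 \zeta=\frac{v^*A^av}{\;\overline{u^*B^bu}\;}.
\]
By~\eqref{eq:sector}, $\zeta$ has the argument $\Arg(v^*A^av)+\Arg(u^*B^bu)\in(0,(a+b)\pi)\subset(0,2\pi)$; a zero exponent contributes $0$ to this sum. Using the branch with arguments in $(0,2\pi)$, the matrix $(A^aB^b)^{1/(a+b)}$ is holomorphic in $w$ and has its eigenvalues in $\CC^+$. Let $P$ be its characteristic polynomial.

As $w\to w_0>1$, the matrices $A^a$ and $B^b$ tend to positive definite matrices, so the argument of each $\zeta$ tends to $0$. As $w\to w_0<-1$, they tend to positive definite matrices multiplied by $e^{i\pi a}$ and $e^{i\pi b}$, so the argument tends to $(a+b)\pi$. In both cases the roots of $P$ tend to the eigenvalues of $w_0R(X+\dot X/w_0,Y+\dot Y/w_0)$. Thus $R$ is spectrally operator concave.

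Take $G=-\log\det X-\log\det Y$, so that $\nu=2n$ and $m=n$. The function
\[
 G_0=-\frac b{a+b}\log\det X-\frac a{a+b}\log\det Y
\]
is convex and satisfies $(\D G_0[h])^2\le n\,\D^2G_0[h,h]$. Theorem~\ref{thm:main}(ii) now gives the barrier in part (i).

For part (ii), put $R=\exp(\sigma^{-1}(\sum_j\sigma_j\log X_j-L))$, so that $R^{-\sigma}=Z$. Substitute $wX_j+\dot X_j$ for $X_j$. By~\eqref{eq:sector}, the eigenvalues of the exponent have imaginary parts in $(0,\pi)$, so those of its exponential lie in $\CC^+$. As $w\to w_0$, the matrix $\log(wX_j+\dot X_j)$ tends to $\log(X_j+\dot X_j/w_0)+(\log|w_0|)I$, plus $i\pi I$ if $w_0<-1$. So condition (b) holds. With $G=-\sum_j\log\det X_j$, the function $G_0$ equals $-\sum_j(1-\sigma_j/\sigma)\log\det X_j$ up to a constant. It satisfies the required inequality with $\nu-m=(d-1)n$.\qed

\begin{rem}\label{rem:needed}\upshape
The criterion of~\cite{HSF} does not give these barriers. The function~\eqref{eq:R} need not be Loewner concave. For $a=b=1$ and $Y\to vv^*$, it tends to a rank-one matrix whose range $\CC X^{1/2}v$ varies with $X$, and such a matrix cannot dominate an average of rank two.

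Moreover, $-\log(t-\Psi_{p,q,s})-\log\det X-\log\det Y$ is not self-concordant when $\gamma=-qs>1$. Along $X=I$, $Y=I-\tau e_1e_1^*$, $t=n+T+\gamma\tau$, its second and third derivatives at $0$ are $1+\varepsilon$ and $2+(\gamma+2)\varepsilon$, where $\varepsilon=\gamma(\gamma+1)/T$. These violate~\eqref{eq:sc} for large $T$.
\end{rem}

\subsection{The barrier in Theorem~\ref{thm:mixed}}\label{sec:upper}

Set $\Phi_0(t,Z)=-\log(t-\tr Z)$. For $r\ge1$, $0\le b\le1-1/r$ and $K,P,Y\in\HH^n_{++}$, put
\[
 W=P^{-1/2}KY^{-b}KP^{-1/2},\qquad B_{r,b}(t,K,P,Y)=\Phi_{r-1}(t,W^r)-\log\det P-\log\det Y .
\]
The function $\tr W^r$ is jointly convex in $(K,P,Y)$ by~\cite[Theorem 1.1]{Zhang2}, the case $b=0$ following by a limit.

We claim that $B_{r,b}$ satisfies~\eqref{eq:sc} with parameter $1+2n$ where $t>\tr W^r$. For $r=1$ this follows from Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:oc}. For $r>1$, take $\sigma=r-1$ and $\gamma=b/\theta\le1$, and consider
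\[
 -\log\det Y-\log\det\Bigl(P-\sum_j\mu_jC_j^*Y^{-\gamma}C_j\Bigr)-\log\Bigl(t-\sum_j\mu_j\omega_j\tr\bigl[(K-C_j)P^{-1}(K-C_j)^*\bigr]\Bigr).
\]
By the same two results, the first two terms form a $2n$-barrier. On its domain $P\succ0$, so a second application shows that the whole expression is a $(1+2n)$-barrier. Substituting $C_jP^{1/2}$ for $C_j$ turns it into
\[
 \Lambda_k(t,KP^{-1/2},Y^{-\gamma};C)-\log\det P-\log\det Y .
\]
The claim follows from Lemmas~\ref{lem:min}, \ref{lem:limit} and~\ref{lem:lift}.

Now put $a=2-p$ and $b=-q$, so that $1/s\le(1-a)+(1-b)$. If $a=1$, use $B_{s,b}(t,X,X,Y)$. If $b=1$, use $B_{s,a}(t,X,Y,X)$. These have the required domain, and they tend to $+\infty$ at its boundary by Lemma~\ref{lem:Phi}.

Otherwise we use a H\"older factorization, as in~\cite{Zhang}. Write $1/s=1/s_1+1/s_2$ with $0<1/s_1\le1-a$ and $0<1/s_2\le1-b$, and set
\begin{equation}\label{eq:mixed}
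 F(t,X,Y)=\min_{P\succ0}\bigl\{B_{s_1,a}(t,P,P,X)+B_{s_2,b}(t,X,P,Y)\bigr\}.
\end{equation}
The function in braces is a $(2+4n)$-barrier in $(t,X,Y,P)$. With $P=X^{a/2}SX^{a/2}$ and $V=X^{p/2}Y^qX^{p/2}$, its domain is given by
\[
 \tr S^{s_1}<t,\qquad\tr(S^{-1/2}VS^{-1/2})^{s_2}<t .
\]
H\"older's inequality for $V^{1/2}=(V^{1/2}S^{-1/2})S^{1/2}$ shows that these conditions imply $\tr V^s<t$. Conversely, $S=V^{s/s_1}$ makes both traces equal to $\tr V^s$. So the domain of $F$ is $\{t>\Psi_{p,q,s}\}$.

Every feasible $P$ satisfies $P\preceq t^{1/s_1}X^a$. Hence the minimum is attained, the Hessian in $P$ is positive definite, and Lemma~\ref{lem:min} gives~\eqref{eq:sc}. Suppose that $F$ stayed bounded above along a sequence approaching a boundary point. A subsequence of the minimizers would converge, contradicting the boundary behavior of the function in braces. Thus $F$ is a $(2+4n)$-barrier.\qed

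\subsection{Lower bounds on the parameter}\label{sec:lower}

We begin with a limiting form of the orthant argument of~\cite[Proposition 2.3.6]{NN}.

\begin{lem}\label{lem:orthant}
Let $F_\varepsilon$ be $\nu$-barriers on sets $D_\varepsilon\subset\RR^N_{++}\times\RR^l$. Let $D$ be an open convex set that is closed under increasing the first $N$ coordinates. Suppose that each compact subset of $D$ lies in $D_\varepsilon$ for all small $\varepsilon$. Fix $\bar z$ in the closure of $D$. Then, as $\varepsilon\to0$, uniformly for $z$ in compact subsets of $D$,
\[
 -z_i\,\partial_iF_\varepsilon(z)\ge1-o(1)\quad(i\le N),\qquad\D F_\varepsilon(z)[\bar z-z]\le\nu+o(1).
\]
\end{lem}
\begin{proof}
Let $h=z_ie_i$. Since $z-h\notin D_\varepsilon$, (F1) gives $\|h\|_z\ge1$. For fixed $T>0$ and small $\varepsilon$ we have $z+2Th\in D_\varepsilon$. Then (F2) and (F3) give $-\D F_\varepsilon(z)[Th]\ge T-1-\nu$. Divide by $T$ and let $T\to\infty$. For the second claim, apply (F2) to $\lambda(\bar z-z)$ with $\lambda<1$, and then let $\lambda\uparrow1$.
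\end{proof}

Restrict a $\nu$-barrier on any of the sets in Theorems~\ref{thm:negative} and~\ref{thm:mixed} to diagonal matrices, and rescale $t$. We get $\nu$-barriers on the sets $\{(t,x)\in\RR^N_{++}:t>\varepsilon f(x)\}$, where $f$ is positive and continuous and $N$ is $1+2n$ or $1+dn$. Lemma~\ref{lem:orthant} with $D=\RR^N_{++}$ and $\bar z=0$ gives $\nu\ge N$. This completes the proof of Theorem~\ref{thm:negative}.

For the two remaining bounds we keep one off-diagonal entry. In both cases $p+q>1$, so $p>1$ and $s>1/2$. Put $a=2-p$ and $b=-q>0$, and choose $\gamma\in(2/p,2)$. For $x,y\in\RR^n_{++}$ and $\kappa\in\RR$, set
\[
 X_\varepsilon=\begin{pmatrix}\varepsilon^\gamma x_1&\varepsilon\kappa\\\varepsilon\kappa&x_2\end{pmatrix}\oplus\diag(x_3,\dots,x_n),\qquad Y_\varepsilon=\diag(\varepsilon^{2/b}y_1,\,y_2/\varepsilon,\dots,y_n/\varepsilon).
\]
For small $\varepsilon$, the $2\times2$ block is positive definite. Its smaller eigenvalue is $O(\varepsilon^\gamma)$, and contributes $O(\varepsilon^{\gamma p-2})=o(1)$ to $Y_\varepsilon^{q/2}X_\varepsilon^pY_\varepsilon^{q/2}$. Its larger eigenvalue tends to $x_2$, with unit eigenvector $(\varepsilon\kappa/x_2+o(\varepsilon),\,1+o(1))$. The first diagonal entry of $Y_\varepsilon^{q/2}$ is $\varepsilon^{-1}y_1^{q/2}$, and the others tend to $0$. Hence, locally uniformly,
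\begin{equation}\label{eq:degenerate}
 \Psi_{p,q,s}(X_\varepsilon,Y_\varepsilon)\to(\kappa^2x_2^{-a}y_1^{-b})^s .
\end{equation}
Let $F_\varepsilon(t,x,y,\kappa)$ be a given $\nu$-barrier evaluated at $(t,X_\varepsilon,Y_\varepsilon)$. Lemma~\ref{lem:orthant} applies with $N=1+2n$ and
\[
 D=\{(t,x,y,\kappa)\in\RR^N_{++}\times\RR:\kappa^2<t^{1/s}x_2^ay_1^b\},
\]
which is convex because $1/s+a+b\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(i)]
Put $f(t,\kappa)=F_\varepsilon(t,\mathbf1,\mathbf1,\kappa)$ and fix $T>1$. All derivatives below are taken at $(t,0)$ with $1\le t\le T$. By (F4) and Lemma~\ref{lem:orthant} with $\bar z=0$,
\begin{equation}\label{eq:budget}
 t\sqrt{f_{tt}}\le-tf_t\le\nu-2n+o(1).
\end{equation}
Let $A(t)=f_{tt}$ and $S(t)=\min_u\D^2f[(u,1),(u,1)]$. Let $e,v$ be orthonormal for $\D^2f$, with $e$ pointing in the positive $t$ direction. The minimizing vector $(u,1)$ is parallel to $v$, so
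\[
 (\log A)'=\sqrt A\;\D^3f[e,e,e],\qquad(\log S)'=\sqrt A\;\D^3f[e,v,v].
\]
For $0<c<1$, average the self-concordance inequalities at the two unit vectors $ce\pm\sqrt{1-c^2}\,v$. This gives
\[
 -c^3\D^3f[e,e,e]-3c(1-c^2)\D^3f[e,v,v]\le2 .
\]
Multiply by $\sqrt A$, use~\eqref{eq:budget}, and integrate:
\begin{equation}\label{eq:integrated}
 c^3\log\frac{A(1)}{A(T)}+3c(1-c^2)\log\frac{S(1)}{S(T)}\le2(\nu-2n+o(1))\log T .
\end{equation}

We now bound the four endpoint values for small $\varepsilon$.
\begin{itemize}
\item By (F1), $A(1)\ge1$. By~\eqref{eq:budget}, $A(T)\le\nu^2T^{-2}$.
\item The open unit ellipse of $\D^2f$ centered at $(1,0)$ lies in the domain, so by symmetry it lies in $0<t<2$. By~\eqref{eq:degenerate}, the points $(2,\pm3)$ are outside the domain, since $3^{2s}>2$. The domain is convex and closed under increasing $t$, so $|\kappa|<3$ on the ellipse. The ellipse extends to $|\kappa|=S(1)^{-1/2}$, and therefore $S(1)\ge1/9$.
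\item For $h=(0,T^{1/(2s)}/4)$, the points $(T,0)\pm2h$ are in the domain. So (F2) and (F3) give $\|h\|_{(T,0)}\le1+2\nu$. Hence $S(T)\le16(1+2\nu)^2T^{-1/s}$.
\end{itemize}
Insert these bounds in~\eqref{eq:integrated}, let $\varepsilon\to0$, divide by $2\log T$, and let $T\to\infty$. We obtain
\[
 \nu-2n\ge c^3+\frac3{2s}\,c(1-c^2).
\]
At $c=(3-2s)^{-1/2}$, the right side equals $1/(s\sqrt{3-2s})$. This exceeds $1$ because $1-s^2(3-2s)=(1-s)^2(1+2s)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(ii)]
Note that $\beta=a+b+1/s$. Fix $\delta\in(0,1)$, and put $\kappa_0=\delta^{\beta/2}/2$ and $z_\pm=(1,\mathbf1,\mathbf1,\pm\kappa_0)\in D$. Let $\bar z_\pm$ have $t=x_2=y_1=\delta$, $\kappa=\pm2\kappa_0$, and all other coordinates zero. These points lie in the closure of $D$. Lemma~\ref{lem:orthant} gives
\[
 \nu+o(1)\ge N-3\delta\pm\kappa_0\,\partial_\kappa F_\varepsilon(z_\pm).
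\]
By~\eqref{eq:degenerate}, the line through $z_\pm$ meets the domain in an interval of values of $\kappa$ that tends to $(-1,1)$. So (F1) gives $\partial_\kappa^2F_\varepsilon\ge1-o(1)$ on that interval. Averaging the two inequalities yields $\nu\ge N-3\delta+\kappa_0^2$. Since $\beta<1$, we have $\delta^\beta/4>3\delta$ for small $\delta$.
\end{proof}

\section{Evaluating the barriers}\label{sec:eval}

To evaluate a barrier in Theorem~\ref{thm:negative}, diagonalize $Z$, solve~\eqref{eq:delta} for $\delta\in(0,(t-\tr Z)/\sigma)$, and use~\eqref{eq:value}. The only non-elementary function involved is $\psi$, the inverse of an explicit monotone function of one variable. Differentiating~\eqref{eq:Phi} at its minimizer gives
\[
 \partial_t\Phi_\sigma=-\frac1{\sigma\delta},\qquad\nabla_Z\Phi_\sigma=\frac{\psi(\delta Z^{-1})^{-\sigma}}{\sigma\delta}.
\]
Higher derivatives follow by implicit differentiation of~\eqref{eq:delta}. The function $\tilde R$ and the variables $C_j$ occur only in the proofs and are never computed.

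The barrier~\eqref{eq:mixed} needs one further convex minimization. Alternatively, $P$ can be kept as a variable of the optimization problem, with the same barrier parameter. We have not tested these barriers numerically.

\section{Conclusion}

For constraints on eigenvalues, operator concavity along lines only has to be checked for a log-determinant. Together with the function $\Phi_\sigma$, this gives optimal barriers throughout range (B). With range (A) covered in~\cite{HSF}, every $\Psi_{p,q,s}$ in the three ranges now has an explicit barrier whose parameter is within a factor of two of optimal.

We have not determined the exact optimal parameter in the two regimes of Theorem~\ref{thm:mixed}. It lies strictly above $1+2n$ and is at most $2+4n$.

\appendix
\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Let $g_k\to g$. By convexity and differentiability, $g_k'\to g'$ pointwise. Fix $\varepsilon>0$ and a compact subinterval. The functions $u_k=(g_k''+\varepsilon)^{-1/2}$ are uniformly bounded and $1$-Lipschitz. So a subsequence converges uniformly to a $1$-Lipschitz function $u\ge0$.

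The integrals of $u_k^{-2}$ are bounded because $g_k'$ converges at the endpoints. By Fatou's lemma, $u^{-2}$ is integrable, and so the Lipschitz function $u$ has no zero. Hence $g_k''+\varepsilon\to u^{-2}$ uniformly along the subsequence. Integration identifies the limit as $g''+\varepsilon$. Thus $(g')^2\le\nu g''$ and $|g'''|\le2(g''+\varepsilon)^{3/2}$. Let $\varepsilon\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

We use two classical results on the unit disc~\cite{WM,RR}.
\begin{itemize}
\item \emph{Wiener--Masani factorization.} Let $W$ be a bounded measurable positive semidefinite matrix function on the circle with $\log\det W$ integrable. Then $W=O^*O$ almost everywhere, where $O$ is bounded and holomorphic in the disc and $\det O$ is outer.
\item \emph{Smirnov's maximum principle.} If the quotient of a bounded holomorphic function by an outer function has boundary values of modulus at most $1$ almost everywhere, then it has modulus at most $1$ in the disc.
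\end{itemize}

Apply the Cayley map $\zeta\mapsto(\zeta-i)/(\zeta+i)$ to $w$ and to the roots of $P$. This gives a monic polynomial $Q(z,\cdot)$ with roots in the open disc. Its coefficients are bounded, and they are holomorphic in the disc because $Q$ is the characteristic polynomial of the Cayley transform of a companion matrix. It suffices to find a holomorphic $S$ with $\|S\|\le1$ and characteristic polynomial $Q$. Indeed, $A=i(I+S)(I-S)^{-1}$ then has the required eigenvalues, and
\[
 \im A=(I-S^*)^{-1}(I-S^*S)(I-S)^{-1}\succeq0 .
\]

Factor $Q$ into monic irreducible polynomials over the field of meromorphic functions on the disc. Away from poles, the roots of each factor lie in the disc. So the coefficients of the factors are bounded, and hence holomorphic. By taking direct sums, we may assume that $Q$ is irreducible. Its discriminant $\Delta$ is then a nonzero bounded holomorphic function, so $\log|\Delta|$ is integrable on the circle.

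At almost every point of the circle, the boundary polynomial has distinct roots $\zeta_1,\dots,\zeta_m$ in the closed disc. Let $V=(\zeta_j^{\,l-1})_{j,l}$. Let $C$ be the companion matrix of $Q$ for which $VC=\diag(\zeta)V$. The matrix $W=V^*V$ does not depend on the order of the roots, and it depends continuously on the coefficients. It is bounded, and $\det W=|\Delta|$. Factor $W=O^*O$ as above, and put $S=OCO^{-1}$.

The function $S$ is holomorphic in the disc and has characteristic polynomial $Q$. On the circle, $U=VO^{-1}$ is unitary and $S=U^*\diag(\zeta)U$, so $\|S\|\le1$ there. For unit vectors $u,v$, the function $u^*Sv$ is a bounded holomorphic function divided by $\det O$. Smirnov's principle gives $|u^*Sv|\le1$ in the disc, and hence $\|S\|\le1$.\qed

\end{document}
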